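# Rotate and Relabel: Globally Convergent One-Step MeanFlow Fine-Tuning via a Single Gaussian Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

A MeanFlow policy produces an action in one network evaluation, but it has no tractable action likelihood. Policy-gradient methods therefore train a noisy surrogate, with no guarantee for the sampler that is deployed. We show that a single Gaussian transition closes this gap. **Rotate and Relabel** rotates the input noise through a uniformly random angle, computes the likelihood-ratio gradient of this transition, and reassigns each action to a shifted input. The rollout policy equals the deployed policy for every network. Our main theorem shows that the update multiplies action probabilities by the exponential of the scaled advantage, up to a second-order factor and a small exceptional set. It holds for every measurable generator and every bounded reward, with constants independent of the dimension. As a result, the deployed policy improves at every state, tracks exact natural policy gradient in total variation, and converges globally. If the pretrained policy chooses a near-optimal action with probability at least $p$ at each state, the number of iterations is polynomial in $\log(1/p)$, the horizon and the inverse accuracy. The results concern updates in function space, and the convergence bound tolerates quantified critic and fitting errors.

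## 1 Introduction

Flow policies represent multimodal action distributions, and MeanFlow (Geng et al., 2025) reduces their sampling cost to a single function evaluation (1-NFE). The resulting policy is a deterministic map from Gaussian noise to actions. Its density is hard to evaluate and need not exist, which obstructs standard reinforcement learning (RL).

MRFT (Anonymous, 2026) obtains a usable likelihood by approximating a marginal-preserving flow SDE with Gaussian transitions. For exact velocity fields, its pathwise error on an interval of length $h$ is $O(h^{3/2-\epsilon})$. The authors train with stochastic transitions, evaluate a deterministic two-step sampler, and leave reliable 1-NFE optimization open.

A smaller discretization error would not settle that problem. A one-step sampler has $h=1$, and a fine-tuned network need not remain an exact flow map. Moreover, improving a surrogate guarantees neither improvement nor optimality of the deployed policy. The underlying question is therefore: *Can the policy gradient of a Gaussian transition drive the deployed one-step policy to a global optimum?*

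We answer it by placing the transition before the network. A rotation of two independent Gaussian vectors preserves their law, so it preserves the action distribution of every generator. When the angle is uniform, the resulting policy gradient solves the Gaussian Poisson equation for the advantage. Moving the inputs along this field changes the Gaussian volume assigned to each action at exactly the rate prescribed by natural policy gradient.

The difficulty is to pass from this infinitesimal identity to finite steps. The field need not be Lipschitz, and the displacement of inputs need not be injective. An additive error bound is also insufficient, since the optimal actions may be exponentially rare. We prove a multiplicative bound with no dependence on the dimension or on the regularity of the generator.

The paper makes three contributions:

- We prove that **one Gaussian policy-gradient step is a multiplicative-weights step** for an arbitrary one-step generator (Theorem 1).
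- We deduce **monotone improvement**, **reward tilting in polynomially many steps**, and **global convergence** in general Markov decision processes (Theorems 2–4).
- We show that the uniform angle is the only choice giving the natural gradient, and that output noise can require exponentially many iterations under every noise schedule (Propositions 1 and 2).

## 2 Related Work

### 2.1 Reinforcement Fine-Tuning of Few-Step Generators

DPPO (Ren et al., 2025), ReinFlow (Zhang et al., 2025), Flow-GRPO (Liu et al., 2025) and MRFT optimize likelihoods of Gaussian sampling paths. Flow-Map GRPO (Li et al., 2026) preserves marginals when its flow maps and resampling kernels are exact. Our transition preserves them for every network, including all fine-tuned iterates.

Tilt Matching (Potaptchik et al., 2025) and MeanFlowAdvantage (Tang et al., 2026) instead learn the flow of a reweighted distribution. At the population level they realize the reweighting exactly, provided the new flow is integrated or its consistency equation is solved on all intervals. Wang et al. (2026) use optimal transport to realize reward-driven updates. We show that a single explicit policy-gradient step suffices, with no ODE, consistency equation or transport problem to solve.

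Noise hypernetworks (Eyring et al., 2025) also modify the input of a generator. They use reward gradients, and their bound on the Jacobian error assumes a Lipschitz shift and grows linearly with the dimension.

### 2.2 Global Convergence of Policy Optimization

For explicit softmax policies, natural policy gradient is multiplicative weights and converges globally (Even-Dar et al., 2009; Agarwal et al., 2021). Wasserstein methods apply to implicit policies, using action gradients and injected noise (Zhu et al., 2026b). Zhu et al. (2026a) prove global convergence of the explicit Wasserstein update for smooth, entropy-regularized problems. Their global rate depends on a log-Sobolev constant whose general bound is exponentially small in the inverse temperature. Our bounds are polynomial and need neither smoothness nor regularization.

Several ingredients are classical. Changing a density by solving a Poisson equation goes back to Moser (1965), and Maurais & Marzouk (2024) use it to realize Fisher–Rao flows by transport. The Gaussian solution is familiar from Stein's method (Barbour, 1990), and the rotation is the proposal used in preconditioned Crank–Nicolson sampling (Cotter et al., 2013). Our proof uses the Jacobian formula of Ramer (1974), Pisier's (1988) proof of Meyer's inequality, and a maximal-function estimate in the spirit of Ambrosio et al. (2018). To our knowledge, the finite-step theorem and its consequences for RL are new.

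## 3 Preliminaries

**Problem Formulation.** Consider a Markov decision process with standard Borel state and action spaces, kernel $P$, measurable reward $R\in[0,1]$ and discount $\gamma\in[0,1)$. Write $H=1/(1-\gamma)$. We normalize values to lie in $[0,1]$:
$$V^\pi(s)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{j\ge0}\gamma^jR(s_j,a_j)\Bigm|s_0=s\Big],\qquad Q^\pi=(1-\gamma)R+\gamma PV^\pi.$$
The advantage is $A^\pi=Q^\pi-V^\pi$, and $J(\pi)$ is the mean of $V^\pi$ under the initial distribution. We take $V^*=\sup_\pi V^\pi$ to be measurable and set $Q^*=(1-\gamma)R+\gamma PV^*$.

**One-Step Generators.** Let $\nu=\mathcal N(0,I_d)$. A *generator* is a measurable map $F(s,z)$, and its policy is the law of $F(s,z)$ for $z\sim\nu$. A MeanFlow network $u$ gives $F(s,z)=z-u(z,s,0,1)$. Deterministic samplers with several steps are also generators. For a sequence $F_k$, we denote the policies and their value functions by $\pi_k,V_k,Q_k,A_k$.

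**Natural Policy Gradient.** With step size $\eta$, natural policy gradient multiplies $\pi(da\mid s)$ by $e^{\eta A^\pi(s,a)}$ and normalizes. Our goal is to carry out this update on $F$.

## 4 Method

We first define the transition and its gradient (Section 4.1), and then turn that gradient into an update of the generator (Section 4.2).

### 4.1 From Sampling Paths to a Single Rotation

At state $s$, draw independent $z,\xi\sim\nu$ and $\theta\sim\mathrm{Unif}[0,\pi/2]$, and execute
$$a=F(s,y_\theta),\qquad y_\theta=z\cos\theta+\xi\sin\theta. \tag{1}$$
Since $y_\theta\sim\nu$, the action has exactly the law of the deployed policy. It costs one network evaluation.

Fix $s$ and put $f(z)=A^\pi(s,F(s,z))$. Then $|f|\le1$ and $\int f\,d\nu=0$; we call any Borel function with these two properties *admissible*. Define
$$g_f(z)=\int_0^{\pi/2}\mathbb E_\xi\big[f(y_\theta)\,\xi\big]\,d\theta. \tag{2}$$

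This is an ordinary likelihood-ratio gradient. Consider the transition $y\sim\mathcal N(\rho z+v,(1-\rho^2)I)$ with $\rho\sim\mathrm{Unif}[0,1]$. Its score in $v$ at $v=0$ is $\xi/\sqrt{1-\rho^2}$, and substituting $\rho=\cos\theta$ gives Eq. 2.

With a critic, $g_f(z)$ can be estimated by Monte Carlo from forward evaluations alone. Without one, it is the least-squares regression of $\frac\pi2\hat A\,\xi$ on $(s,z)$, where $\hat A$ is a sampled return minus a state baseline.

### 4.2 Relabeling as Multiplicative Weights

Set $\Theta(z)=z-\eta g_f(z)$. Call $z$ *collision-free* if no other input has the same image under $\Theta$. An *exact update* of $F_k$ is any generator satisfying, at each state and for almost every collision-free $z$,
$$\boxed{F_{k+1}\big(s,\;z-\eta g_f(z)\big)=F_k(s,z),\qquad f=A_k(s,F_k(s,\cdot)).} \tag{3}$$
Its values elsewhere are arbitrary.

Exact updates exist. The map $\Theta$ is a bounded continuous perturbation of the identity, so it is onto with compact fibers, and we may compose $F_k$ with a measurable right inverse. For square-integrable Euclidean actions, unrestricted least-squares regression on the pairs $(\Theta(z),F_k(s,z))$ also satisfies Eq. 3.

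The actions previously generated from a set $E$ of inputs are now generated from $\Theta(E)$. The effect on the policy is therefore determined by how $\Theta$ changes Gaussian volume.

**Theorem 1 (Relabeling Is a Multiplicative-Weights Step).** *There is a universal constant $C_0\ge1$ with the following property. Let $d\ge1$, let $f$ be admissible, and let $L\ge1$ and $\eta>0$ satisfy $\kappa:=C_0\eta L^2\le1$. Then there are a Borel set $G$ of collision-free points and a Borel function $\Lambda$ such that*
$$\nu(G^c)\le e^{-L},\qquad \nu\big(\Theta(G)^c\big)\le e^{-L}, \tag{4}$$
$$\nu(\Theta(E))=\int_E\Lambda\,d\nu\ \text{ for Borel }E\subset G,\qquad e^{\eta f-\kappa^2}\le\Lambda\le e^{\eta f}\ \text{ on }G. \tag{5}$$

Appendix C contains the proof. The error $\kappa^2$ is of second order in $\eta$, and it is only polylogarithmic in the inverse measure of the exceptional set. This is what protects rare actions over many iterations.

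## 5 Guarantees

We use Theorem 1 and its proof to address four questions:

- **Q1: Improvement.** *Does every update help the deployed policy?*
- **Q2: Distribution.** *Which policy do the iterates produce?*
- **Q3: Optimality.** *How many iterations reach a global optimum?*
- **Q4: Design.** *Do the law and the position of the noise matter?*

Throughout, $C$ denotes a universal constant that may change between occurrences.

### 5.1 Monotone Improvement

**Theorem 2 (Improvement at Every State).** *There is a universal $\eta_0\in(0,1)$ such that every exact update with $\eta\le\eta_0$ satisfies, at every state,*
$$\mathbb E_{a\sim\pi_{k+1}(\cdot\mid s)}A_k(s,a)\ \ge\ \frac\eta2\operatorname{Var}_{a\sim\pi_k(\cdot\mid s)}Q_k(s,a).$$
*In particular, $V_{k+1}\ge V_k$ everywhere.*

The proof is also in Appendix C. For $\gamma=0$ and a binary reward, the success probability at each state obeys $p_{k+1}\ge p_k+\frac\eta2p_k(1-p_k)$. With $\eta=\eta_0$, it rises from $p$ to $1-\varepsilon$ in $O(\log(1/p)+\log(1/\varepsilon))$ iterations, wherever the successful actions lie.

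### 5.2 Tracking Natural Policy Gradient

**Theorem 3 (Tracking in Total Variation).** *Perform $T$ exact updates with $\eta\le1$, and put $\tau=\eta T$. Define*
$$\tilde\pi_n(da\mid s)\ \propto\ \exp\Big(\eta\sum_{k<n}Q_k(s,a)\Big)\pi_0(da\mid s).$$
*For every state and every $n\le T$,*
$$\mathrm{TV}\big(\pi_n(\cdot\mid s),\tilde\pi_n(\cdot\mid s)\big)\le C\eta\tau\big(\tau+\log(e/\eta)\big)^4.$$

When $\gamma=0$, the law $\tilde\pi_T\propto e^{\tau R}\pi_0$ maximizes $\mathbb E_\pi R-\tau^{-1}\mathrm{KL}(\pi\|\pi_0)$. For $\tau\ge1$, the one-step generator therefore samples the KL-regularized optimum to accuracy $\varepsilon$ after $O(\tau^2(\tau+\log(1/\varepsilon))^4/\varepsilon)$ updates.

**Corollary 1 (Comparison with Any Policy).** *Let $\pi^\circ$ be a policy with normalized discounted state occupancy $d^\circ$, and let $K^\circ=\mathbb E_{s\sim d^\circ}\mathrm{KL}(\pi^\circ(\cdot\mid s)\|\pi_0(\cdot\mid s))$. If $\eta\le\eta_0$ and $\tau\ge1$, then*
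$$J(\pi^\circ)-J(\pi_T)\le H\Big(\frac{K^\circ}{\tau}+C\eta\tau\big(\tau+\log(e/\eta)\big)^4\Big).$$

Both statements are proved in Appendix D.

### 5.3 Global Convergence

When the pretrained policy covers near-optimal actions, a direct argument gives a faster rate and permits errors.

**Theorem 4 (Global Convergence of the Deployed Policy).** *Let $p,\delta\in(0,1]$, and suppose that at every state*
$$\pi_0\big(\{a:Q^*(s,a)\ge V^*(s)-\delta\}\mid s\big)\ge p.$$
*For a sufficiently large universal $C$, set*
$$K=\log\frac ep,\qquad L=C\Big(HK+\log\frac1\delta\Big),\qquad \eta=\frac{\delta}{C_0^2L^4},\qquad T=\Big\lceil\frac K{\eta\delta}\Big\rceil.$$

*(a) Exact updates give $V^*(s)-V_T(s)\le9H\delta$ at every state.*

*(b) Suppose instead that for each $k<T$ and each $s$ there are an admissible $f$ and a Borel set of inputs of measure at most $e^{-L}$, outside which every collision-free $z$ for $\Theta=\mathrm{id}-\eta g_f$ satisfies*
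$$|f(z)-A_k(s,F_k(s,z))|\le\delta,$$
$$\sup_\pi\big|Q^\pi(s,F_{k+1}(s,\Theta(z)))-Q^\pi(s,F_k(s,z))\big|\le\delta/T.$$
*Then $\frac1T\sum_{k<T}(V^*(s)-V_k(s))\le9H\delta$ at every state.*

Appendix E contains the proof. Taking $\delta=\varepsilon/(9H)$ gives an $\varepsilon$-optimal policy after
$$T=O\Big(\frac{H^2K\,(HK+\log(1/\varepsilon))^4}{\varepsilon^2}\Big)$$
iterations. The dimension, the separation of the modes and the generator enter only through $p$.

The two conditions in (b) allow for critic error and fitting error. The second also covers an estimated gradient $\hat g$. If every map $z\mapsto Q^\pi(s,F_{k+1}(s,z))$ is $\ell$-Lipschitz, using $\hat g$ adds at most $\ell\eta|\hat g-g_f|$ to the fitting error.

### 5.4 Design Choices

Suppose the angle in Eq. 2 is integrated against a finite measure $\omega$ on $(0,\pi/2]$, giving a field $g_f^\omega$. Transport along this field changes the mean of a test function $\phi$ at rate $\int g_f^\omega\cdot\nabla\phi\,d\nu$. Natural policy gradient changes it at rate $\int f\phi\,d\nu$.

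**Proposition 1 (The Angle Must Be Uniform).** *These rates agree for all admissible $f$ and all polynomials $\phi$ if and only if $\omega$ is Lebesgue measure.*

Next, suppose the noise is added after the network, as it is in a single MeanFlow-SDE transition. The natural-gradient update of the Gaussian mean is
$$F_{k+1}(z)=F_k(z)+\eta\,\mathbb E\big[R(F_k(z)+\sigma\xi)\,\sigma\xi\big]. \tag{6}$$

**Proposition 2 (Output Noise Can Be Exponentially Slow).** *Take one state, $\gamma=0$, actions in $\mathbb R^d$, $R(a)=\mathbf 1\{|a|\le1\}$ and $F_0(z)=4e_1\mathbf 1\{z_1>0\}$. In Eq. 6, let $\eta\le1$, and let $\sigma>0$ be independent of $\xi$, with a law depending arbitrarily on $k$ and $z$. Then $F_k$ succeeds with probability at most $1/2$ for all $k\le2^{d-1}$.*

On the same instance, Rotate and Relabel reaches success probability $1-\varepsilon$ in $O(\log(1/\varepsilon))$ iterations. Both propositions are proved in Appendix F.

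## 6 Conclusion

A one-step generator can follow natural policy gradient without an action likelihood. One Gaussian rotation supplies the gradient, and relabeling converts it into multiplicative weights. This gives monotone improvement and global convergence for the sampler that is deployed.

Our bounds count iterations. They do not bound the network size or the number of samples needed to meet the tolerances in Theorem 4(b), whose permitted failure probability is exponentially small in the horizon. We report no experiments and do not claim that the polynomial exponents are optimal.

## Appendix Overview

**Appendix A** fixes notation and states the classical results we use. **Appendix B** proves dimension-free regularity of the gradient field. **Appendix C** analyzes one update, and **Appendix D** composes updates. **Appendix E** proves global convergence. **Appendix F** treats the design choices.

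## A Standing Notation and Classical Tools

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, which for matrices is the Hilbert–Schmidt norm. The norm in $L^q(\nu)$ is $\|\cdot\|_q$.

The Ornstein–Uhlenbeck operator is $U_{\cos\theta}h(z)=\mathbb E_\xi h(y_\theta)$. Let $h=\sum_nh_n$ be the orthogonal decomposition by Hermite degree. Then
$$U_\rho h_n=\rho^nh_n,\qquad z\cdot\nabla h_n-\Delta h_n=nh_n,$$
$$\|\nabla h_n\|_2^2=n\|h_n\|_2^2,\qquad \|\nabla^2h_n\|_2^2=n(n-1)\|h_n\|_2^2.$$
The entries of $\nabla h_n$ have Hermite degree $n-1$. For the Hermite tensor $\mathrm{He}_j$, Bessel's inequality gives $|\mathbb E[h(\xi)\mathrm{He}_j(\xi)]|^2\le j!\,\mathbb Eh(\xi)^2$.

We use four published results.

**(T1) Conjugate function.** For $2\le q<\infty$, principal-value convolution with $\cot(\theta/2)$ has norm at most $Cq$ on $L^q$ of the circle. The same bound holds for functions with values in any Euclidean space (M. Riesz and Marcinkiewicz–Zygmund; see Grafakos, 2014).

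**(T2) Maximal inequality.** For $q\ge2$, we have $\|\sup_\rho U_\rho|h|\|_q\le C\|h\|_q$, uniformly in $d$ and $q$. This is the $L^2$ maximal theorem for symmetric Markov semigroups (Stein, 1970), interpolated with the trivial $L^\infty$ bound.

**(T3) Change of variables.** The change-of-variables formula holds for a Lipschitz map on any measurable set where it is injective. Two locally Sobolev maps have equal weak derivatives almost everywhere on the set where they agree (Evans & Gariepy, 1992).

**(T4) Performance difference.** For any initial distribution, $J(\pi^\circ)-J(\pi)=H\,\mathbb E_{s\sim d^\circ,\,a\sim\pi^\circ}A^\pi(s,a)$ (Kakade & Langford, 2002).

## B Dimension-Free Regularity of the Gradient Field

### B.1 The Poisson equation

Fix an admissible $f$ and write $g=g_f$. For $0<t\le\pi/2$, set
$$b_\theta(z)=\mathbb E_\xi[f(y_\theta)\xi],\qquad g^t=\int_t^{\pi/2}b_\theta\,d\theta.$$
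Differentiating the Gaussian kernel gives $b_\theta=\tan\theta\,\nabla U_{\cos\theta}f$ and
$$\nabla^jb_\theta=\cot^j\theta\;\mathbb E_\xi[f(y_\theta)\mathrm{He}_{j+1}(\xi)].$$
Thus $|\nabla^jb_\theta|\le\sqrt{(j+1)!}\,\theta^{-j}$. Each $g^t$ is smooth with bounded derivatives, and
$$|g|\le\pi/2,\qquad |g-g^t|\le t,\qquad |\nabla^2g^t|\le\sqrt6/t. \tag{B.1}$$
In particular, $g$ is continuous.

Since $\int_t^{\pi/2}\tan\theta\cos^n\theta\,d\theta=\cos^n(t)/n$, we have in $L^2(\nu)$
$$g^t=\sum_{n\ge1}\frac{\cos^nt}{n}\nabla f_n,\qquad g=\sum_{n\ge1}\frac{\nabla f_n}{n}.$$
Hence $g$ has the symmetric weak derivative $B=\sum_{n\ge1}\nabla^2f_n/n$. The Hermite identities give, almost everywhere,
$$z\cdot g-\operatorname{tr}B=f,\qquad \nabla g^t=\cos^2t\;U_{\cos t}B, \tag{B.2}$$
and also
$$\|g\|_2^2+\|B\|_2^2=\|f\|_2^2. \tag{B.3}$$

### B.2 A pointwise Lipschitz bound

Define the lower semicontinuous function
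$$M(z)=\sup_{0<t\le\pi/2}|\nabla g^t(z)|.$$
By continuity in $t$, the supremum may be taken over rational $t$. Since $\nabla g^t\to B$ in $L^2$ as $t\to0$, we have $|B|\le M$ almost everywhere.

**Lemma 1.** *For all $y,z\in\mathbb R^d$, we have $|g(y)-g(z)|\le(M(z)+4)|y-z|$.*

*Proof.* Put $t=|y-z|>0$. If $t>\pi/2$, the left side is at most $\pi\le2t$. Otherwise, Taylor's formula for $g^t$ and Eq. B.1 give
$$|g(y)-g(z)|\le2t+M(z)t+\frac12\cdot\frac{\sqrt6}{t}\cdot t^2\le(M(z)+4)t.\qquad\square$$

### B.3 Moments of the Lipschitz bound

**Lemma 2.** *There is a universal $C_1$ such that $\|M\|_q\le C_1q^2\|f\|_q$ for $2\le q<\infty$.*

*Proof.* We follow Pisier's rotation argument. For a polynomial $h$ with values in a Euclidean space, define
$$\mathcal Th=\int_0^{\pi/2}\nabla U_{\cos\theta}h\,d\theta=\int_0^{\pi/2}\cot\theta\;\mathbb E_\xi[\xi\otimes h(y_\theta)]\,d\theta.$$
The symmetry $\xi\mapsto-\xi$ gives $\mathcal Th=\mathbb E_\xi[\xi\otimes\Xi]$, where
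$$\Xi(z,\xi)=\frac12\,\mathrm{p.v.}\!\int_{-\pi/2}^{\pi/2}h(y_\theta)\cot\theta\,d\theta.$$
Bessel's inequality in each coordinate, followed by Jensen's inequality, yields $\|\mathcal Th\|_q^q\le\mathbb E|\Xi|^q$.

Rotating the pair $(z,\xi)$ through an angle $\varphi$ preserves its law and replaces $y_\theta$ by $y_{\varphi+\theta}$. On $(-\pi,\pi)$, the kernel $\frac12\cot\theta\,\mathbf 1\{|\theta|<\pi/2\}$ differs from $\frac14\cot(\theta/2)$ by a bounded function. Average over $\varphi$ and apply (T1) to $\varphi\mapsto h(y_\varphi)$. Since each $y_\varphi$ has law $\nu$, this gives
$$\|\mathcal Th\|_q\le Cq\|h\|_q.$$

On Hermite degree $n$, we have $\mathcal Th_n=w_n\nabla h_n$ with $w_n=\int_0^{\pi/2}\cos^n\theta\,d\theta$. Wallis' identity $w_nw_{n-1}=\pi/(2n)$ therefore gives
$$\sum_{n\ge1}\frac{\nabla^2h_n}{n}=\frac2\pi\,\mathcal T^2h.$$
The left side is continuous in $h$ on $L^2(\nu)$, and polynomials are dense in $L^q(\nu)$. Hence $\|B\|_q\le Cq^2\|f\|_q$. Finally, Eq. B.2 gives $M\le\sup_\rho U_\rho|B|$ almost everywhere, and (T2) completes the proof. $\square$

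## C Analysis of One Relabeling Step

### C.1 The Gaussian Jacobian

Let $\lambda>0$ satisfy $\eta(\lambda+4)\le1/2$, and let $G$ be the closed set $\{M\le\lambda\}$. By Lemma 1,
$$\tfrac12|y-z|\le|\Theta(y)-\Theta(z)|\le\tfrac32|y-z|\qquad(z\in G,\ y\in\mathbb R^d).$$
Thus every point of $G$ is collision-free, and $\Theta$ is bi-Lipschitz on $G$.

Extend $\Theta|_G$ to a Lipschitz map on $\mathbb R^d$. By (T3), its derivative is $I-\eta B$ almost everywhere on $G$. Consequently $\nu(\Theta(E))=\int_E\Lambda_\eta\,d\nu$ for Borel $E\subset G$, where for $\zeta\in\mathbb C$ we define
$$\Lambda_\zeta=\det(I-\zeta B)\exp\big(\zeta\,z\cdot g-\zeta^2|g|^2/2\big). \tag{C.1}$$
Let $\beta_j$ be the eigenvalues of $B$. By Eq. B.2, almost everywhere,
$$\Lambda_\zeta=\exp\big(\zeta f-\zeta^2|g|^2/2\big)\prod_j(1-\zeta\beta_j)e^{\zeta\beta_j}. \tag{C.2}$$
For real $|x|\le1/2$, we have $0\le-\log(1-x)-x\le x^2$. Hence, almost everywhere on $G$,
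$$\Lambda_\eta=e^{\eta f-D},\qquad 0\le D\le\eta^2\big(|g|^2+|B|^2\big)\le\eta^2(\lambda+4)^2. \tag{C.3}$$

### C.2 Proof of Theorem 1

Set $m=\lceil L\rceil+5$ and $\lambda=eC_1(2m)^2$. Since $m\le7L$, we can choose $C_0$ so that $\lambda+4\le C_0L^2/e$. Then $\eta(\lambda+4)\le\kappa/e\le1/e$, and Section C.1 applies. After modifying $\Lambda_\eta$ on a null set, Eq. C.3 gives Eq. 5.

Lemma 2 with $q=2m$ and Markov's inequality give
$$\nu(G^c)\le e^{-2m}\le e^{-L}.$$

It remains to bound $\nu(\Theta(G)^c)=1-\int_G\Lambda_\eta\,d\nu$. Expand $\Lambda_\zeta=\sum_{n\ge0}c_n\zeta^n$, where $c_0=1$. We need two facts about the coefficients.

*Size.* Every complex $x$ satisfies $|(1-x)e^x|\le e^{|x|^2/2}$. On the circle $|\zeta|=1/(1+M)$, Eq. C.2 therefore gives $|\Lambda_\zeta|\le\exp(1+\pi^2/8+1/2)\le e^3$. By Cauchy's estimate, almost everywhere,
$$|c_n|\le e^3(1+M)^n. \tag{C.4}$$

*Mean.* We claim that $\int c_n\,d\nu=0$ for $n\ge1$. By Eq. C.1, $c_n$ is a fixed polynomial in $(z,g,B)$. Replace $(g,B)$ by $(g^t,\nabla g^t)$. For small real $\zeta$, the map $\mathrm{id}-\zeta g^t$ is a diffeomorphism of $\mathbb R^d$, so its Gaussian Jacobian has integral one. Since $g^t$ and $\nabla g^t$ are bounded, we may differentiate in $\zeta$ under the integral. This proves the claim for $g^t$.

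As $t\to0$, we have $g^t\to g$ uniformly and $\nabla g^t\to B$ in measure. The derivatives are dominated by $M$, which has all moments. Dominated convergence proves the claim for $g$.

Combining the two facts,
$$\Big|1-\int_G\Lambda_\eta\,d\nu\Big|\le\sum_{n=0}^m\eta^n\int_{G^c}|c_n|\,d\nu+\sum_{n>m}\eta^n\int_G|c_n|\,d\nu.$$
For $n\le m$, Eq. C.4 and Cauchy–Schwarz bound the $n$th term by
$$e^3\big(\eta\|1+M\|_{2m}\big)^n\nu(G^c)^{1/2}\le e^{3-n-m}.$$
For $n>m$, the bound $\eta(1+M)\le1/e$ on $G$ gives $e^{3-n}$. The total is at most $3e^{3-m}\le e^{-L}$. $\square$

### C.3 Proof of Theorem 2

Fix a state, let $\eta\le1/16$, and apply Section C.1 with $\lambda=1/(4\eta)$. Lemma 2 with $q=2$ gives $\nu(G^c)\le C\eta^2\|f\|_2^2$. By Eq. C.3, we have $|\Lambda_\eta-1-\eta f|\le2D+\eta^2f^2$ almost everywhere on $G$. Eq. B.3 then yields
$$r:=\int|\mathbf 1_G\Lambda_\eta-1-\eta f|\,d\nu\le C\eta^2\|f\|_2^2.$$
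Since $f$ has mean zero, $\nu(\Theta(G)^c)\le r$. Split the new inputs into $\Theta(G)$ and its complement. By Eq. 3 and $|A_k|\le1$,
$$\mathbb E_{\pi_{k+1}}A_k\ge\int_Gf\Lambda_\eta\,d\nu-r\ge\eta\|f\|_2^2-2r.$$
For a small universal $\eta_0$, this is at least $\frac\eta2\|f\|_2^2=\frac\eta2\operatorname{Var}_{\pi_k}Q_k$. Applying (T4) from each initial state gives $V_{k+1}\ge V_k$. $\square$

## D Composition of Relabeling Steps

### D.1 Following an input through the updates

Fix a state and suppress it from the notation. Let $f_k,\Theta_k,G_k,\Lambda_k$ be the objects of Theorem 1 at step $k$. For exact updates, remove from $G_k$ a Borel null set containing the points where Eq. 3 fails. This does not affect Eqs. 4 and 5.

With $\Psi_0=\mathrm{id}$, define
$$\Psi_n=\Theta_{n-1}\circ\cdots\circ\Theta_0,\qquad S_n=\{z:\Psi_k(z)\in G_k\text{ for all }k<n\},\qquad W_n=\prod_{k<n}\Lambda_k\circ\Psi_k.$$
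The map $\Psi_n$ is injective on $S_n$. Iterating Eq. 5 gives
$$\nu(\Psi_n(E))=\int_EW_n\,d\nu\qquad\text{for Borel }E\subset S_n. \tag{D.1}$$
Since $\Psi_n$ maps $S_n\setminus S_{n+1}$ into $G_n^c$, it follows that
$$\int_{S_n\setminus S_{n+1}}W_n\,d\nu\le\nu(G_n^c). \tag{D.2}$$
Both formulas remain valid if the $G_k$ are replaced by Borel subsets. For exact updates, $F_n\circ\Psi_n=F_0$ on $S_n$.

### D.2 Proof of Theorem 3

Take $L=2\tau+2\log(e/\eta)$, and put
$$\alpha=T\kappa^2=16C_0^2\,\eta\tau\big(\tau+\log(e/\eta)\big)^4.$$
The result is trivial if $\alpha>1$. Otherwise $\kappa\le1$, and Theorem 1 applies at every step.

Let $\Phi_n(z)=\exp(\eta\sum_{k<n}A_k(F_0(z)))$ and $Z=\int\Phi_n\,d\nu$. Then $\tilde\pi_n$ is the image of $Z^{-1}\Phi_n\nu$ under $F_0$. We have $e^{-\tau}\le\Phi_n\le e^\tau$, and Eq. 5 gives
$$e^{-\alpha}\Phi_n\le W_n\le\Phi_n\quad\text{on }S_n.$$
In particular, $W_k\ge e^{-\tau-1}$ on $S_k$ for each $k\le T$. Eq. D.2 implies $\nu(S_n^c)\le Te^{\tau+1-L}$. Since $\int_{S_n}W_n\,d\nu\le1$,
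$$Z\le e^\alpha+Te^{2\tau+1-L}\le1+2\alpha+\eta\tau.$$

Next let $u_k=\nu(\Psi_k(S_k)^c)$, so that $u_0=0$. We have
$$\Psi_{k+1}(S_{k+1})^c\subset\Theta_k(G_k)^c\ \cup\ \Theta_k\big(G_k\setminus\Psi_k(S_k)\big).$$
Eqs. 4 and 5 give $u_{k+1}\le e^{-L}+e^\eta u_k$. Hence $u_n\le Te^{\tau-L}\le\eta\tau$.

Let $\mu$ be the image of $\mathbf 1_{S_n}W_n\nu$ under $F_0$. By Eq. D.1, it has mass $1-u_n$ and satisfies $\mu\le\pi_n$. It also satisfies $\mu\le Z\tilde\pi_n$. Both policies therefore dominate $\mu/\max(Z,1)$, and
$$\mathrm{TV}(\pi_n,\tilde\pi_n)\le u_n+(Z-1)_+\le2\alpha+2\eta\tau.\qquad\square$$

### D.3 Proof of Corollary 1

At each state, the Gibbs variational inequality and Hoeffding's lemma give
$$\eta\sum_{k<T}\mathbb E_{\pi^\circ}Q_k-\mathrm{KL}(\pi^\circ\|\pi_0)\le\log\mathbb E_{\pi_0}e^{\eta\sum_{k<T}Q_k}\le\eta\sum_{k<T}\mathbb E_{\tilde\pi_k}Q_k+\frac{T\eta^2}8.$$
Use Theorem 3 to replace $\tilde\pi_k$ by $\pi_k$, divide by $\tau$, and average over $d^\circ$. By (T4), this gives the stated bound for $\frac1T\sum_{k<T}(J(\pi^\circ)-J(\pi_k))$; the term $\eta/8$ is absorbed because $\tau\ge1$. Theorem 2 transfers the bound to $\pi_T$. $\square$

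## E Global Convergence under Pretrained Coverage

We prove Theorem 4(b). Part (a) then follows from Theorem 2, since exact updates meet the conditions of (b) and $\eta\le\eta_0$ when $C$ is large.

The parameters satisfy $\kappa^2=\eta\delta\le1$ and $T\eta\delta\le2K$. In particular, $T\le2C_0^2KL^4/\delta^2$, so a sufficiently large universal $C$ ensures
$$L\ge9HK+\log(4T/p). \tag{E.1}$$
At each state, use the construction of Section D.1 after removing the exceptional set of (b) from $G_k$. Then $\nu(G_k^c)\le2e^{-L}$. Define
$$\Delta_k=V^*-V_k\ge0,\qquad \Gamma_n=\sup_s\eta\sum_{k<n}\Delta_k(s),$$
$$E_s=\{z:Q^*(s,F_0(s,z))\ge V^*(s)-\delta\}.$$
By assumption, $\nu(E_s)\ge p$.

**Weights of near-optimal actions.** Let $n\le T$, $z\in E_s\cap S_n$ and $a=F_0(s,z)$. Along the trajectory of $z$, the fitting errors add up to at most $\delta$. Including the critic error, for $k<n$ we obtain
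$$f_k(\Psi_k(z))\ge A_k(s,a)-2\delta\ge\Delta_k(s)-\gamma P\Delta_k(s,a)-3\delta.$$
The second inequality uses $Q_k=Q^*-\gamma P\Delta_k$. The action $a$ does not depend on $k$, so $\eta\sum_{k<n}P\Delta_k(s,a)\le\Gamma_n$. Since $4n\eta\delta\le8K$, Eq. 5 gives
$$\log W_n\ge\eta\sum_{k<n}\Delta_k(s)-\gamma\Gamma_n-8K\qquad\text{on }E_s\cap S_n. \tag{E.2}$$

**Survival of near-optimal actions.** We show by induction on $n\le T$ that, at all states,
$$\nu(E_s\setminus S_n)\le\frac{np}{2T}. \tag{E.3}$$
This is immediate for $n=0$. Suppose it holds for $n$, so that $\nu(E_s\cap S_n)\ge p/2$. By Eq. D.1, the integral of $W_n$ over this set is at most one. Eq. E.2 and $\log(2/p)\le K$ then imply
$$\eta\sum_{k<n}\Delta_k(s)\le\gamma\Gamma_n+9K.$$
Taking the supremum over states gives
$$\Gamma_n\le9HK. \tag{E.4}$$

Substitute this into Eq. E.2. Since $\Delta_k\ge0$ and $\gamma H=H-1$, we get $W_n\ge e^{-9HK}$ on $E_s\cap S_n$. If $n<T$, Eqs. D.2 and E.1 yield
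$$\nu\big((E_s\cap S_n)\setminus S_{n+1}\big)\le2e^{9HK-L}\le\frac p{2T}.$$
This proves Eq. E.3 for $n+1$.

Eq. E.4 therefore holds at $n=T$. As $\eta T\ge K/\delta$,
$$\frac1T\sum_{k<T}\Delta_k(s)\le\frac{9HK}{\eta T}\le9H\delta.\qquad\square$$

## F Analysis of the Design Choices

**Proof of Proposition 1.** Both rates vanish for constant $\phi$. If $\phi$ has Hermite degree exactly $n\ge1$ and no lower-degree components, the formula for $b_\theta$ in Section B.1 gives
$$\int g_f^\omega\cdot\nabla\phi\,d\nu=n\Big(\int\cos^{n-1}\theta\,\sin\theta\,\omega(d\theta)\Big)\int f\phi\,d\nu.$$
For nonzero $\phi$, some admissible $f$ makes the last integral nonzero. The rates therefore always agree exactly when the integral in parentheses equals $1/n$ for all $n\ge1$.

This says that the image of $\sin\theta\,\omega(d\theta)$ under $\cos$ has the moments of the uniform law on $[0,1]$. Moments determine finite measures on that interval. Since $\sin\theta>0$ and $\cos$ is injective on $(0,\pi/2]$, the condition is equivalent to $\omega(d\theta)=d\theta$. $\square$

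**Proof of Proposition 2.** Let $v_d$ be the volume of the unit ball and $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2I)$. This density decreases radially and has integral one, so $\varphi_\sigma(x)\le1/(v_d|x|^d)$. For $|a|\ge3$ and every $\sigma>0$,
$$\big|\mathbb E[R(a+\sigma\xi)\,\sigma\xi]\big|\le\int_{|x|\le1}|x-a|\,\varphi_\sigma(x-a)\,dx\le2^{1-d}.$$
The bound persists after averaging over $\sigma$. By induction, every input with $z_1>0$ satisfies $|F_k(z)|\ge4-k2^{1-d}\ge3$ for $k\le2^{d-1}$. These inputs have probability $1/2$ and receive no reward. $\square$
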